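# Optimal Logarithmic Regret in Finite Time for Bandits with Knapsacks

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider bandits with knapsacks (BwK) with $n$ arms, deterministic costs and horizon $T$. Ren, Liu and Shroff obtained regret $O(G\log T)$, where $G$ can be of order $n/\Delta$ and $\Delta$ is the smallest gap. Their algorithm is tuned with the unknown gaps, enumerates the extreme points of a polytope, and needs a unique optimum. We show that $n/\Delta$ need not multiply $\log T$. For any accuracy $\alpha$, we prove a finite-time bound with leading term $(1+7\alpha)C^*\log T$, where $C^*\le 2G$ is the best constant that a consistent algorithm can have. The rest consists of a gap-free term and a term of order $n/\Delta$ with only doubly logarithmic dependence on $T$. We prove that an additive $\Omega(n/\Delta)$ is unavoidable. The bounds hold for all reward distributions on $[0,1]$, allow ties and degeneracy, and have no explicit dependence on the number of resources. A version with no instance-dependent input attains $C^*$ exactly and solves only $nT^{o(1)}$ linear programs.

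**Index Terms**—bandits with knapsacks, instance optimality, finite-time regret

## I. INTRODUCTION

### A. Background

In the BwK model [2], every pull of an arm earns a random reward and uses up several limited resources. Play ends when one of them is exhausted. The costs are often deterministic, as in shelf allocation and sensor scheduling [6], and the regret can then be logarithmic in the horizon.

The coefficient of the logarithm matters when there are many arms. Without knapsacks, every inferior arm must be ruled out separately, which leads to $n\log T/\Delta$. With knapsacks, many arms may have to be underestimated at once before the optimal solution changes. Their evidence can then be pooled. We ask how much pooling saves at a finite horizon, and whether the saving can be obtained by linear programming.

### B. Problem Formulation

**Arms.** Arm $x\in[n]$ has i.i.d. rewards in $[0,1]$, with unknown distribution function $F_x$ and mean $\mu_x$. Different arms are independent.

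**Resources.** A pull of $x$ costs a fixed vector $\lambda_x\in[0,1]^d$. The budget vector is $Tb$ with $b>0$. Resource $d$ is time, so $\lambda_x(d)=b(d)=1$. Play ends, at the latest, with the first pull that makes some consumption reach its budget.

We treat the costs as known. Otherwise one can pull every arm once and reduce $T$ by $\lceil n/\min_j b(j)\rceil$, which adds at most that amount to the regret.

**Regrets.** Let
$$\mathcal D:=\Big\{s\in\mathbb R_+^n:\sum_x s(x)\lambda_x\le b\Big\},\qquad \mu^*:=\max_{s\in\mathcal D}\mu\cdot s .$$
Every $s\in\mathcal D$ has $\|s\|_1\le1$. We exclude the trivial case $\mu^*=0$ and define
$$\mathrm{Reg}(T):=T\mu^*-\mathbb E[\text{total reward}].$$
A best policy that knows the means earns between $T\mu^*-n-1$ and $T\mu^*+1$. Our results therefore also apply to that benchmark, up to these additive terms.

**Notations.** Throughout, $T\ge16$ and $L:=\log T$. Every $O(\cdot)$ in our results hides only an absolute constant.

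### C. Main Results

Let $C^*$ be the constant in Eq. (2), and let $\chi$ measure the smallest weight of an optimal arm. Both are defined in Section III. For every $\alpha\in(0,1/10]$, every instance and every $T$, we obtain
$$\mathrm{Reg}(T)\le(1+7\alpha)C^*\log T+O\Big(\frac{n\log T}{\log(1/\alpha)}+\frac{n}{\alpha^8\Delta}\log\frac{n\log T}{\alpha\Delta\chi}\Big).$$
This form needs the last logarithm to be known within a constant factor (Theorem 4). That knowledge can be dropped at the price of a larger remainder, and the leading constant can be made exactly $C^*$ (Theorem 5).

Neither $C^*$ nor the factor $n/\Delta$ can be improved (Theorem 6). We always have $C^*\le2G$, and $G/C^*$ can exceed $n-1$.

### D. Related Works

BwK was formulated in [2], and optimistic linear programs were applied to it in [1]. Logarithmic regret for several deterministic costs was proved in [6]. The closest work is that of Ren, Liu and Shroff [15]. Their Theorem 3 gives
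$$O\big(G\log T+\sqrt{nH\log T\,\log(H\log T)}\big),$$
where $H$ is a sum of inverse squared gaps. It assumes a unique optimum and a parameter of order $H\log T/T$. With a smaller parameter, their coefficient is $O(G+H)$. Their polynomial-time variant loses a factor $d$.

For random costs, logarithmic bounds under non-degeneracy conditions appear in [13], [16]. A contextual model with known costs and $O(\log^3T)$ regret is studied in [19]. The authors of [3] give asymptotically optimal policies when known costs are paid from replenished budgets. Their constant is built by changing one arm at a time, which does not suffice in our setting (Section IV).

The constant $C^*$ is an instance of the program of Graves and Lai [7], and asymptotic attainment of such constants is a known theme [4], [7], [11]. Finite-time versions for general models are developed in [17], assuming a unique optimal decision. That paper also shows that the constant alone does not determine finite-time regret. For Gaussian semi-bandits, [5] solves the program efficiently when budgeted linear maximization is tractable. Our contribution is a uniform remainder with the optimal factor $n/\Delta$, for all bounded rewards and all knapsack constraints, using ordinary linear programs.

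We borrow the queues from [15], the scheme of estimating, verifying and falling back from [10], [11], and the truncation argument in Lemma 7 from [18].

## II. PRELIMINARIES

For a distribution function $F$ on $[0,1]$ and $a\in(0,1)$, define
$$K(F,a):=\max_{0\le\gamma\le1/(1-a)}\mathbb E_{X\sim F}\log\big(1+\gamma(a-X)\big)\ \ge0 .$$

**Lemma 1** ([8], [9], [14]). *Let $F$ have mean $\mu$.*

*(a) Let $\hat F$ and $\hat\mu$ be the empirical distribution function and mean of $N$ samples. For $g>0$,*
$$\mathbb P\{\|\hat F-F\|_\infty>\sqrt{g/N}\}\le2e^{-2g},\qquad \mathbb P\{\hat\mu<\mu-\sqrt{g/N}\}\le e^{-2g}.$$

*(b) For $\mu<a<1$, $K(F,a)$ is the infimum of $\mathrm{KL}(F,F')$ over distributions $F'$ on $[0,1]$ with mean at least $a$.*

Note that $|\hat\mu-\mu|\le\|\hat F-F\|_\infty$. Part (b), data processing and two standard bounds on the Bernoulli divergence $\mathrm{kl}$ give
$$K(F,\mu+z)\ge \mathrm{kl}(\mu,\mu+z)\ge\max\Big\{2z^2,\ \frac{z^2}{2(\mu+z)}\Big\}.\tag{1}$$

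Continuity of $K$ is not enough for a finite-time bound. We need estimates of its relative error that are uniform in $F$. The following lemma, proved in the appendix, supplies them.

**Lemma 2.** *Let $F$ have mean $\mu$, and let $0<z<1-\mu$ and $0<\alpha\le1/10$.*

*(a) If $\|F'-F\|_\infty\le\alpha^2z/2$, then $K(F',\mu+z)\ge(1-\alpha)^2K(F,\mu+z)$.*

*(b) Let $z':=(1+\alpha^2/2)z$. If $K(F,\mu+z)<\frac z3\log\frac1\alpha$, then $\mu+z'<1$ and $K(F,\mu+z)\ge(1-\alpha)^2K(F,\mu+z')$.*

## III. ALGORITHMS AND REGRET BOUNDS

**Notations.** Let $\mathcal B$ be the set of extreme points of $\mathcal D$. The gap of $s\in\mathcal D$ is $\Delta_s:=\mu^*-\mu\cdot s$, and $\Delta$ is the smallest positive gap in $\mathcal B$. Let $S$ be the set of arms used by some optimal point, and put
$$\chi:=\max_{s\in\mathcal D:\ \Delta_s=0}\ \min_{x\in S}s(x)>0 .$$

Write $f_x(0):=0$, and $f_x(z):=K(F_x,\mu_x+z)$ for $0<z<1-\mu_x$. A vector $z\ge0$ is *confusing* if all $f_x(z_x)$ are defined, $z$ vanishes on $S$, and $z\cdot v>\Delta_v$ for some $v\in\mathcal B$.

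An *allocation* is a family of weights $t_v\ge0$, $v\in\mathcal B$. Its *length* is $\sum_v t_v$, its *cost* is $\sum_vt_v\Delta_v$, and its *pull vector* is $\eta=\sum_vt_vv$. Define
$$C^*:=\inf\Big\{\sum_vt_v\Delta_v:\ \sum_x\eta_xf_x(z_x)\ge1\ \text{ for every confusing }z\Big\}.\tag{2}$$

The constant of [15] is $G:=\sum_x\mu^*/\Delta_{s_x}$, where $s_x$ maximizes $s(x)/\Delta_s^2$ over the suboptimal extreme points. Arms used by no such point are left out of the sum.

**Lemma 3.** $C^*\le\min\{2G,\ n/(2\Delta)\}$.

**Basic idea.** Confidence bounds with failure probability $1/T$ for every arm lead to regret $nL/\Delta$. Bounds with failure probability about $e^{-\theta}$, for $\theta\ll L$, are much cheaper, but some of them may be wrong. By independence, at most $L/\theta$ of them are wrong, except with probability $1/T$.

It is therefore enough to guard against *sparse* errors. After discretization, these form a list whose size does not involve $d$ or $|\mathcal B|$. One linear program per entry decides whether that error could change the optimum. One more finds the cheapest way to refute all the errors that could. The algorithm carries out this test and then plays optimistically over the surviving entries.

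**Algorithm.** The inputs are $\alpha\in(0,1/10]$ and $\ell>0$. Set
$$\epsilon=\frac{\alpha^2}{16},\quad \theta=\frac{\ell}{\epsilon^2},\quad h=\frac{\ell}{\epsilon^4},\quad m=\Big\lfloor\frac L\theta\Big\rfloor,\quad r=e^{-\ell/6},\quad \rho=\frac{r^3}{L},\quad T'=\Big\lceil\frac{16nL}{r^3}\Big\rceil .$$

There are three phases, each with fresh queues and fresh samples. To *play* $s\in\mathcal D$ for one round is to add $s(x)$ to the queue of each arm $x$. Every arm whose queue is at least one is then pulled, and its queue is decreased by one. We play $T-1$ rounds $s^1,s^2,\dots$ in total. No budget is reached, and
$$\mathrm{Reg}(T)\le\mathbb E\sum_t\Delta_{s^t}+3n+1.\tag{3}$$

In Phase 1, let $M_x$ be the largest power of two not exceeding the current number of pulls of $x$. Let $\hat F_x$ and $\hat\mu_x$ be computed from the first $M_x$ samples. Before the first pull, $M_x=1$ and $\hat F_x$ is the point mass at $0$. Define $\tilde M_x$ and $\tilde\mu_x$ in the same way for Phase 3.

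Put $w_x:=\sqrt{h/M_x}$. When Phase 1 ends, we freeze its estimates and define
$$\hat\mu^*:=\max_{s\in\mathcal D}\hat\mu\cdot s,\qquad\hat\Delta_s:=\hat\mu^*-\hat\mu\cdot s,\qquad a_{x,i}:=\hat\mu_x+\epsilon(1+\epsilon)^iw_x\quad(i\ge0).$$

A *scenario* is a vector $k$ of nonnegative integers with at most $m$ nonzero entries, such that $a_{x,k_x-1}<1$ whenever $k_x\ge1$. Let $u^k:=(a_{x,k_x})_{x\in[n]}$. The scenario is *safe* if
$$(u^k-\hat\mu)\cdot v\le(1-\epsilon)\hat\Delta_v+r\quad\text{for all }v\in\mathcal D.\tag{4}$$

Let $F_x^+(y):=(\hat F_x(y)-2\epsilon^2w_x)^+$ for $y<1$, and $F_x^+(1):=1$. Put $I_{x,0}:=0$ and $I_{x,i}:=K(F_x^+,a_{x,i-1})$ for $i\ge1$. The test is designed by the linear program
$$\max_{s\in\mathcal D}\ \hat\mu\cdot s\quad\text{s.t.}\quad T'\sum_xs(x)I_{x,k_x}\ge L\ \text{ for every unsafe scenario }k.\tag{5}$$

**Algorithm 1** Testing Sparse Alternatives (TSA).

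1. Set $\mathcal U\leftarrow\{(1,\dots,1)\}$. Unless $3\log(nL)\le\ell\le\epsilon^4L$, go to Line 7.
2. *(Phase 1.)* Find $s\in\mathcal B$ maximizing $(\hat\mu+w)\cdot s$.
3. If $w\cdot s>\rho$, play $s$, update the estimates, and return to Line 2.
4. If (5) is infeasible, go to Line 7. Otherwise let $s^\circ$ solve it.
5. *(Phase 2.)* Replay the points of Phase 1, and then play $s^\circ$ for $T'$ rounds. Let $F'_x$ be the empirical distribution function of all rewards of $x$ in this phase.
6. If $\|F'_x-\hat F_x\|_\infty\le2\epsilon^2w_x$ for every arm pulled in Phase 1, the test *passes*. In that case set $\mathcal U\leftarrow\{u^k:k\text{ safe}\}$.
7. *(Phase 3.)* In each remaining round, let $U_x:=\tilde\mu_x+\sqrt{L/\tilde M_x}$. Find $(u,s)\in\mathcal U\times\mathcal B$ maximizing $\sum_xs(x)\min\{u_x,U_x\}$, and play $s$.

**Theorem 4.** *On every instance and for every $T\ge16$, TSA has the following properties.*

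*(a) $\mathrm{Reg}(T)=O\big(\min\{nL/\Delta,\ \sqrt{nTL}\}\big)$.*

*(b) If $\ell\ge\ell_0:=6\log\frac{64nL}{\alpha^2\Delta\chi}$, then*
$$\mathrm{Reg}(T)\le(1+7\alpha)C^*L+O\Big(\frac{nL}{\log(1/\alpha)}+\frac{n\ell}{\alpha^8\Delta}\Big).$$

*(c) TSA solves $O(nL\,T^{\alpha^4/256})$ linear programs. All of them except (5) are over $\mathcal D$, and (5) has at most $T^{\alpha^4/256}$ further constraints.*

The next theorem uses no information about the rewards to choose the inputs.

**Theorem 5.** *On every instance and for every $T\ge16$, the following hold.*

*(a) With $\ell=\log^2(nL)$,*
$$\mathrm{Reg}(T)\le(1+7\alpha)C^*L+O\Big(\frac{nL}{\log(1/\alpha)}+\frac{n\log^2(nL)}{\alpha^8\Delta}+\frac1\Delta\exp\sqrt{6\log\tfrac{64}{\alpha^2\Delta\chi}}\Big).$$

*(b) With $\ell=\sqrt L$ and $\alpha=\min\{1/10,L^{-1/18}\}$, TSA solves $nT^{o(1)}$ linear programs, and*
$$\mathrm{Reg}(T)\le C^*L+O\Big(\frac{nL}{\log L}+\frac n\Delta\Big(L^{17/18}+\log^2\frac{n}{\Delta\chi}\Big)\Big).$$

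For fixed costs and $b$, call an algorithm *consistent* if $\mathrm{Reg}(T)=o(T^c)$ for every $c>0$ and all reward distributions on $[0,1]$.

**Theorem 6.** *(a) Every consistent algorithm has $\liminf_{T}\mathrm{Reg}(T)/\log T\ge C^*$ on every instance.*

*(b) For every even $n\ge48$, there are costs and a vector $b$ with the following property. For every $0<\delta\le1/n$, every $T\ge n/\delta^2$ and every algorithm, some Bernoulli instance has*
$$\delta/4\le\Delta\le\delta,\qquad\chi=2/n,\qquad C^*\le8/\delta,\qquad \mathrm{Reg}(T)\ge \frac{n}{256\,\delta}.$$

**Remark.** *i)* Suppose the optimum is unique, as in [15]. Then $G\ge n-1$, because each coordinate axis carries a nonzero extreme point and each term of $G$ is at least one. Theorem 5(a) with $\alpha=1/10$ thus gives the leading term $O(G\log T)$ of [15], without knowing $H$ and without enumerating $\mathcal B$. Its second-order term grows as $(\log\log T)^2$, in place of $\sqrt{\log T\log\log T}$. Theorems 5(b) and 6(a) give $\mathrm{Reg}(T)/\log T\to C^*$.

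*ii)* Take $\delta=n^{-2}$ and $T=n^5$ in Theorem 6(b). Then $(C^*+n)L=O(n^2\log n)$, while the regret is $\Omega(n/\Delta)=\Omega(n^3)$. So the last term of Theorem 4(b) is necessary, up to the factor $\ell/\alpha^8$. The construction places no limit on $d$.

*iii)* The absolute constants are very large, and Phases 1 and 2 run only at very long horizons. When they are skipped, the proof gives the explicit bound $48nL/\Delta+2n+1$. Also, our remainders involve the smallest gap $\Delta$, so at a given $T$ they need not be below the remainder of [15].

## IV. A NUMERICAL EXAMPLE

We compare the two constants on a family where both have closed forms. No simulation is involved.

Take arms $0,1,\dots,p$ and, besides time, $p$ resources with $b(j)=1/p$. Arm $0$ uses $1/p$ of each of these resources, and arm $j\ge1$ uses one unit of resource $j$. Rewards are Bernoulli, with $\mu_0=\frac12+\Delta<1$ and $\mu_j=\frac12$.

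The extreme points are the unit vector of arm $0$, which is optimal, and the vectors $\mathbf 1_A/p$ for $A\subseteq[p]$. The latter have gaps $\Delta+(p-|A|)/(2p)$. Hence $G=p(\frac12+\Delta)/\Delta$.

Let $\kappa:=\mathrm{kl}(\frac12,\frac12+\Delta)$. Every confusing $z$ has average above $\Delta$ on $[p]$. By convexity, weight $1/\kappa$ on $\mathbf 1_{[p]}/p$ is feasible in (2). Conversely, letting all $z_j$ decrease to $\Delta$ forces $\sum_{j\ge1}\eta_j\ge1/\kappa$, and an allocation costs at least $\Delta\sum_{j\ge1}\eta_j$. Thus $C^*=\Delta/\kappa\le1/(2\Delta)$. For $\Delta=0.05$ this gives:

| $n=p+1$ | 11 | 101 | 1001 |
|---|---|---|---|
| $G$ | 110 | 1100 | 11000 |
| $C^*$ | 9.95 | 9.95 | 9.95 |

When $p\Delta\ge1/2$, no vector supported on one arm is confusing. A formula based on single-arm changes would then give zero.

## V. CONCLUSION

For BwK with deterministic costs, we separated the optimal coefficient of $\log T$ from an additive cost of order $n/\Delta$, and showed that both are needed. We do not know whether the gap-free term $nL/\log(1/\alpha)$ can be removed, or what the best power of $1/\alpha$ is.

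## APPENDIX

### A. Proof of Lemma 2

**Step 1** is an inequality used in both parts. Let $a=\mu+z$, $Y=a-X$ and $\psi(\gamma)=\mathbb E\log(1+\gamma Y)$. The function $\psi$ is concave, with $\psi(0)=0$ and $\psi'(0)=z>0$. Let $\gamma^*>0$ maximize it on $[0,1/(1-a)]$.

Fix $0<\gamma_1\le(1-\alpha)\gamma^*$. Then $\psi'(\gamma_1)\ge0$, and $1+\gamma_1Y\ge\alpha$ for all $X\in[0,1]$. We claim that
$$\psi(\gamma_1)\ge\tfrac z2\log(1+\gamma_1).\tag{6}$$
For $0\le\gamma\le\gamma_1$, put $c=(1-\gamma/\gamma_1)/(1+\gamma)\in[0,1]$. Since $Y\le1$,
$$\frac{Y}{1+\gamma Y}-cY-\frac{(1-c)Y}{1+\gamma_1Y}=\frac{Y^2\,[\gamma_1-\gamma-c\gamma_1(1+\gamma Y)]}{(1+\gamma Y)(1+\gamma_1Y)}\ge0 .$$
Taking expectations gives $\psi'(\gamma)\ge z(1-\gamma/\gamma_1)/(1+\gamma)$. Both $1-\gamma/\gamma_1$ and $1/(1+\gamma)$ are decreasing, and the first has average $1/2$ on $[0,\gamma_1]$. Chebyshev's integral inequality now gives (6).

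**Step 2** proves (a). Take $\gamma_1=(1-\alpha)\gamma^*$ and $\phi(y)=\log(1+\gamma_1(a-y))$. The function $\phi$ is decreasing, and by (6),
$$\phi(0)-\phi(1)\le\log\Big(1+\frac{\gamma_1}\alpha\Big)\le\frac{\log(1+\gamma_1)}{\alpha}\le\frac{2\psi(\gamma_1)}{\alpha z}.$$
Integration by parts gives
$$\Big|\int\phi\,dF'-\int\phi\,dF\Big|\le\|F'-F\|_\infty\,(\phi(0)-\phi(1))\le\alpha\psi(\gamma_1).$$
So $K(F',a)\ge(1-\alpha)\psi(\gamma_1)$. By concavity, $\psi(\gamma_1)\ge(1-\alpha)K(F,a)$.

**Step 3** proves (b). Put $\beta=\alpha^2/2$.

Suppose first that $\mu+z'\ge1$, so $1-a\le\beta z$. Take $\gamma=1/\alpha$ and $q=\gamma(1-a)\le\alpha z/2$. Then $1+\gamma(a-X)\ge(1-q)(1+\gamma(1-X))$. Concavity of the logarithm gives
$$K(F,a)\ge-2q+(1-\mu)\log(1+\gamma)\ge z\big(\log\tfrac1\alpha-\alpha\big)\ge\tfrac z3\log\tfrac1\alpha,$$
contrary to the hypothesis.

Hence $\mu+z'<1$. Now let $Y,\psi,\gamma^*$ refer to the level $\mu+z'$, and take $\gamma_1=\min\{1/\alpha,(1-\alpha)\gamma^*\}$. For all $X\in[0,1]$ we have $\gamma_1\beta z\le\alpha/2\le(1+\gamma_1Y)/2$. So $\gamma_1$ is allowed in the definition of $K(F,a)$, and
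$$K(F,a)\ge\mathbb E\log(1+\gamma_1Y-\gamma_1\beta z)\ge\psi(\gamma_1)-2\gamma_1\beta z\,\mathbb E\frac1{1+\gamma_1Y}.$$
The last expectation equals $1-\gamma_1\psi'(\gamma_1)\le1$.

Since $\alpha\gamma_1\le1$, we have $\log(1+\gamma_1)\ge\alpha\gamma_1\log(1+1/\alpha)\ge2\alpha\gamma_1$. Thus (6) gives $\psi(\gamma_1)\ge\alpha\gamma_1z$, and therefore $K(F,a)\ge(1-\alpha)\psi(\gamma_1)$.

If $\gamma_1=1/\alpha$, this and (6) contradict the hypothesis. So $\gamma_1=(1-\alpha)\gamma^*$, and $\psi(\gamma_1)\ge(1-\alpha)K(F,\mu+z')$. ∎

### B. Proof of Lemma 3

For each arm $x$ in the sum defining $G$, put weight $2\mu^*/\Delta_{s_x}^2$ on $s_x$. The cost is $2G$, and $\eta_x\ge2\mu^*v(x)/\Delta_v^2$ for all $x$ and all suboptimal $v\in\mathcal B$.

Let $z$ be confusing, with $z\cdot v>\Delta_v$. Then $v$ uses an arm outside $S$, so it is suboptimal. By (1) and Cauchy–Schwarz,
$$\sum_x\eta_xf_x(z_x)\ge\frac{\mu^*}{\Delta_v^2}\sum_{x:z_x>0}\frac{v(x)z_x^2}{\mu_x+z_x}\ge\frac{\mu^*}{\Delta_v^2}\cdot\frac{(z\cdot v)^2}{\mu\cdot v+z\cdot v}\ge1 .$$
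The last step holds because $y^2/(\mu\cdot v+y)$ increases in $y$ and $\mu\cdot v+\Delta_v=\mu^*$.

With weights $1/(2\Delta_{s_x}^2)$ instead, the cost is at most $n/(2\Delta)$. Since $\|v\|_1\le1$, (1) gives
$$\sum_x\eta_xf_x(z_x)\ge\sum_x\frac{v(x)z_x^2}{\Delta_v^2}\ge\frac{(z\cdot v)^2}{\Delta_v^2}\ge1.\qquad∎$$

### C. Proof of Theorem 4

We draw an independent reward sequence for each arm and each phase in advance. There are at most $2L$ powers of two in $[1,T]$. The *loss* of a set of rounds is the sum of their gaps $\Delta_{s^t}$.

**Step 1** bounds sums of confidence widths.

**Lemma 7.** *Let $s^1,\dots,s^\tau$ be the first points played in Phase 1 or in Phase 3. Let $M_x^t$ be the sample size in use for arm $x$ at the start of round $t$, and let $w_x^t=\sqrt{g/M_x^t}$ with $g>0$. Then $\sum_tw^t\cdot s^t\le\sqrt{12ng\tau}$. If $\Delta_{s^t}\le2w^t\cdot s^t$ for all $t$, the loss of these rounds is at most $48ng/\Delta$.*

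*Proof.* Let $Q_x^t=\sum_{i\le t}s^i(x)$. Since $\lfloor Q_x^{t-1}\rfloor\le2M_x^t-1$, we have $Q_x^t\le3M_x^t$. So $w_x^t\le\sqrt{3g/q}$ for $q\in(Q_x^{t-1},Q_x^t]$. Integrating gives $\sum_ts^t(x)w_x^t\le2\sqrt{3gQ_x^\tau}$. The first claim follows from $\sum_xQ_x^\tau\le\tau$ and Cauchy–Schwarz.

A suboptimal $s^t\in\mathcal B$ has $\Delta_{s^t}\le4w^t\cdot s^t-\Delta\le\sum_xs^t(x)(4w_x^t-\Delta)^+$. Hence the loss is at most
$$n\int_0^\infty\big(4\sqrt{3g/q}-\Delta\big)^+dq=48ng/\Delta.\qquad∎$$

**Step 2** treats Phase 3. Let $V$ be the event that some $u\in\mathcal U$ satisfies $u\ge\mu$, and that $|\tilde\mu_x-\mu_x|\le\sqrt{L/\tilde M_x}$ for all $x$ throughout Phase 3. By Lemma 1, the second condition fails with probability at most $4nL/T^2\le n/T$.

On $V$, the maximum in Line 7 is at least $\mu^*$. The chosen pair therefore satisfies
$$u\cdot s\ge\mu^*\qquad\text{and}\qquad U\cdot s\ge\mu^*.\tag{7}$$
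The second inequality lets us apply Lemma 7 with $g=L$. On $V$, the loss of Phase 3 is thus at most
$$\min\{48nL/\Delta,\ 2\sqrt{12nTL}\}.\tag{8}$$

Suppose Line 1 skips to Phase 3. Then (3), (8) and $\mathrm{Reg}(T)\le T$ give (a). If also $\ell\ge\ell_0$, the skip means that $L<\ell/\epsilon^4$, so (a) implies (b). From now on we assume $3\log(nL)\le\ell\le\epsilon^4L$. In particular, $\ell\ge3$ and $h\le L$.

**Step 3** treats Phase 1. Let $\tau$ be its length. Lemma 7 gives $\tau\rho\le\sqrt{12nh\tau}$, so $\tau\le12nhL^2e^\ell$. The first two phases therefore take at most
$$2\tau+T'\le41nhL^2e^\ell\le41e^{2\ell}\le\sqrt T\tag{9}$$
rounds. When Phase 1 stops, $(\hat\mu+w)\cdot v\le\hat\mu^*+\rho$ for all $v\in\mathcal D$. That is,
$$w\cdot v\le\hat\Delta_v+\rho .\tag{10}$$
In particular, the scenario $k=0$ is safe, so $\mathcal U$ is never empty.

Let $E_1$ be the event that $\|\hat F_x-F_x\|_\infty\le\sqrt{\ell/M_x}=\epsilon^2w_x$ for all $x$ throughout Phase 1. Then $\mathbb P(E_1^c)\le4nLe^{-2\ell}$. On $E_1$, optimism gives $\Delta_s\le2w\cdot s$ in each round. By Lemma 7, Phase 1 and its replay together lose at most $96nh/\Delta$.

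On $E_1$, (10) gives $|(\hat\mu-\mu)\cdot v|\le\epsilon^2(\hat\Delta_v+\rho)$. Applying this at maximizers of $\hat\mu\cdot v$ and of $\mu\cdot v$ yields the first inequality below, and the second follows:
$$|\hat\mu^*-\mu^*|\le\epsilon^2\rho,\qquad|\hat\Delta_v-\Delta_v|\le\epsilon^2\hat\Delta_v+2\epsilon^2\rho\quad(v\in\mathcal D).\tag{11}$$

If Phase 2 runs, its pull counts $N'_x$ are determined by Phase 1. An arm pulled in Phase 1 has $Q_x^\tau\ge1$, so
$$N'_x=\lfloor Q_x^\tau+T's^\circ(x)\rfloor\ge\max\{M_x,\ T's^\circ(x)\}.\tag{12}$$
Let $E$ be the event that $E_1$ holds and, if Phase 2 runs, $\|F'_x-F_x\|_\infty\le\epsilon^2w_x$ for all such arms. Then $\mathbb P(E^c)\le6nLe^{-2\ell}$. On $E$, the test passes whenever it is run.

**Step 4** shows that the list is reliable with much higher probability than that of $E$.

**Lemma 8.** *With probability at least $1-2/T$, some $u\in\mathcal U$ satisfies $u\ge\mu$.*

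*Proof.* Let $k_x$ be the least $i\ge0$ with $a_{x,i}\ge\mu_x$. Then $u^k\ge\mu$, and $k$ is determined by Phase 1.

If $k_x\ge1$, then $\hat\mu_x+\sqrt{\theta/M_x}<\mu_x$. As $\theta\ge1$, arm $x$ was pulled. So for some power of two $M\le T$, the first $M$ entries of its Phase 1 sequence have mean below $\mu_x-\sqrt{\theta/M}$. These last events are independent across arms, and each has probability at most $2Le^{-2\theta}$. The probability that more than $m$ of them occur is at most
$$(2nLe^{-2\theta})^{m+1}\le e^{-\theta(m+1)}\le1/T.$$

Outside that event, $k$ is a scenario. The lemma can then fail only if $k$ is unsafe and the test passes. Condition on an outcome of Phase 1 for which $k$ is an unsafe scenario and (5) is feasible.

For each $x$ with $k_x\ge1$, put $a_x=a_{x,k_x-1}<\mu_x$, and let $\gamma_x$ attain $K(F_x^+,a_x)$. Since $F_x^+$ has an atom at $1$, we have $\gamma_x<1/(1-a_x)$. Let $Z$ be the product of $1+\gamma_x(a_x-X)$ over these arms and their Phase 2 rewards $X$. The factors are independent and positive, with means at most one. Hence $\mathbb EZ\le1$.

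If the test passes, then $F'_x\ge F_x^+$ pointwise. The function $y\mapsto\log(1+\gamma_x(a_x-y))$ is nonincreasing, so its integral under $F'_x$ is at least $I_{x,k_x}$. By (12) and (5),
$$\log Z\ge\sum_xN'_xI_{x,k_x}\ge L.$$
By Markov's inequality, this has probability at most $1/T$. ∎

Consequently, $\mathbb P(V^c)\le(n+2)/T$.

**Step 5** relates unsafe scenarios to the true instance.

**Lemma 9.** *On $E_1$, for every unsafe scenario $k$ there are $z\ge0$ and $v\in\mathcal B$ such that all $f_x(z_x)$ are defined and*
$$I_{x,k_x}\ge(1-\alpha)^2f_x(z_x)\ \text{ for all }x,\qquad z\cdot v>(1-4\epsilon)(\Delta_v+r).$$

*Proof.* Put $z_x=0$ if $k_x=0$. Otherwise put $z_x=a_{x,k_x-1}-\mu_x$ and $y_x=a_{x,k_x-1}-\hat\mu_x\ge\epsilon w_x$. Then $z_x\ge(1-\epsilon)y_x>0$, and
$$\|F_x^+-F_x\|_\infty\le3\epsilon^2w_x\le4\epsilon z_x\le\alpha^2z_x/2.$$
Lemma 2(a) gives the first claim.

Condition (4) is affine in $v$, so it fails at some $v\in\mathcal B$. For that point,
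$$(1-\epsilon)\hat\Delta_v+r<(u^k-\hat\mu)\cdot v\le\frac{1+\epsilon}{1-\epsilon}\,z\cdot v+\epsilon\,w\cdot v .$$
By (10) and $\rho\le r$, we get $z\cdot v>(1-2\epsilon)^2(\hat\Delta_v+r)$. By (11), $\Delta_v+r\le(1+2\epsilon^2)(\hat\Delta_v+r)$. Finally, $(1-2\epsilon)^2\ge(1-4\epsilon)(1+2\epsilon^2)$. ∎

**Step 6** bounds the cost of the test.

**Lemma 10.** *On $E_1$, (5) is feasible and $T'\Delta_{s^\circ}\le2nL/\Delta+17n$. If also $\ell\ge\ell_0$, then*
$$T'\Delta_{s^\circ}\le(1+7\alpha)\Big(C^*L+1+\frac{12nL}{\log(1/\alpha)}\Big)+17n .$$

*Proof.* Call an allocation *sufficient* if its length is at most $T'$ and $\sum_x\eta_xI_{x,k_x}\ge L$ for every unsafe $k$.

Suppose a sufficient allocation has cost $c$. Add weight on an optimal extreme point until the length is $T'$, and divide by $T'$. This gives a feasible point $s$ of (5) with $T'\Delta_s=c$. Since $\hat\Delta_{s^\circ}\le\hat\Delta_s$, (11) gives $\Delta_{s^\circ}\le(1+\epsilon)\Delta_s+\rho$. Hence
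$$T'\Delta_{s^\circ}\le(1+\epsilon)c+17n.\tag{13}$$

*First bound.* For each $x$, let $v_x$ maximize $v(x)/(\Delta_v+r)^2$ over $\mathcal B$, and give it weight $L/(\Delta_{v_x}+r)^2$. The length is at most $nL/r^2\le T'$. The cost is at most $nL/\Delta$, since optimal points cost nothing. For $z$ and $v$ from Lemma 9, (1) gives
$$\sum_x\eta_xI_{x,k_x}\ge2(1-\alpha)^2L\,\frac{\sum_xv(x)z_x^2}{(\Delta_v+r)^2}\ge2(1-\alpha)^2(1-4\epsilon)^2L\ge L .$$
This allocation is sufficient, and (13) gives the first bound.

*Second bound.* The condition $\ell\ge\ell_0$ implies $r\le\epsilon\Delta\chi/4$. We add together three allocations.

1. Take a feasible allocation of (2) with cost at most $C^*+1/L$. Confusing vectors vanish on $S$, so we may delete its optimal points. By Lemma 3, its length is then at most $(C^*+1)/\Delta\le2n/r^2$.
2. For each $x$, take a suboptimal $v\in\mathcal B$ maximizing $v(x)/\Delta_v$, with weight $12/(\Delta_v\log(1/\alpha))$. The total cost is $12n/\log(1/\alpha)$, and the length is at most $6n/r$.
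3. Take weight $2/(\chi r^2)$ on an optimal point attaining $\chi$, split among optimal extreme points. The cost is zero, and the length is at most $2/r^3$.

Let $\eta$ be the pull vector of the sum. We claim that for $z$ and $v$ from Lemma 9,
$$\sum_x\eta_xf_x(z_x)\ge(1-\alpha)^2.\tag{14}$$

If $z_x\ge r/2$ for some $x\in S$, the third allocation and (1) give $\eta_xf_x(z_x)\ge1$.

Otherwise the arms of $S$ contribute at most $r/2$ to $z\cdot v$. Then $\sum_{x\notin S}z_xv(x)>(1-4\epsilon)\Delta_v\ge0$, so $v$ is suboptimal. Divide the arms $x\notin S$ with $z_x>0$ into two sets. The set $J_1$ contains those with $f_x(z_x)\ge\frac{z_x}3\log\frac1\alpha$, and $J_2$ contains the rest. Put $p_i=\sum_{x\in J_i}z_xv(x)$.

*Case 1: $p_1\ge\Delta_v/4$.* The second allocation gives $\eta_x\ge12v(x)/(\Delta_v\log(1/\alpha))$. The left side of (14) is therefore at least $4p_1/\Delta_v\ge1$.

*Case 2: $p_1<\Delta_v/4$.* Then $p_2>\Delta_v/2$. Let $z'$ equal $z$ on $J_1$, $(1+8\epsilon)z$ on $J_2$, and zero elsewhere. Since $8\epsilon=\alpha^2/2$, Lemma 2(b) shows that every $f_x(z'_x)$ is defined and that $f_x(z_x)\ge(1-\alpha)^2f_x(z'_x)$. Moreover,
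$$z'\cdot v=p_1+p_2+8\epsilon p_2>\Delta_v.$$
So $z'$ is confusing, and the first allocation gives (14).

Now multiply all weights by $(1-\alpha)^{-4}L\le(1+6\alpha)L$. The length is at most $1.6L\cdot10n/r^3\le T'$. By (14) and Lemma 9, the resulting allocation is sufficient. Apply (13), noting that $(1+\epsilon)(1+6\alpha)\le1+7\alpha$. ∎

**Step 7** shows that if $\ell\ge\ell_0$, Phase 3 loses nothing on $E\cap V$. On this event the test is run and passes, so every $u\in\mathcal U$ comes from a safe scenario.

Let $v\in\mathcal B$ be suboptimal. By (11) and $\rho\le r\le\epsilon\Delta/4$, we have $\hat\Delta_v>\Delta/2$. Then (4) and (11) give, for every $u\in\mathcal U$,
$$u\cdot v\le\hat\mu^*+r-\epsilon\hat\Delta_v<\mu^*+2r-\epsilon\Delta/2\le\mu^* .$$
By (7), $v$ is never played.

**Step 8** collects the terms in (3).

- On $E$, the first two phases lose at most $96nh/\Delta+T'\Delta_{s^\circ}$.
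- On $E^c$, by (9), they contribute at most $6nLe^{-2\ell}\cdot41nhL^2e^\ell\le246nh$ to the expectation.
- On $V^c$, Phase 3 contributes at most $n+2$ to the expectation.
- On $V$, Phase 3 loses at most (8). If $\ell\ge\ell_0$, this loss occurs only on $E^c$, which has probability at most $1/L$. It then contributes at most $48n/\Delta$.

Since $h=16^4\ell/\alpha^8$, the second bound of Lemma 10 gives (b). Since $h\le L$, its first bound gives $\mathrm{Reg}(T)=O(nL/\Delta)$. Bounding the first two phases by (9) instead, and using $\mathrm{Reg}(T)\le T$ when $n>T$, gives $O(\sqrt{nTL})$. This proves (a).

For (c), note that $\epsilon w_x\ge T^{-1/2}$. Each entry of a scenario is therefore at most $1+L/\epsilon\le1+L^2$. The number of scenarios is at most
$$\big(1+n(1+L^2)\big)^m\le(nL)^{3m}\le e^{\ell m}\le T^{\epsilon^2}=T^{\alpha^4/256}.$$
Checking (4) takes one linear program per scenario. The estimates change at most $2nL$ times in a phase, and Lines 2 and 7 need to be solved again only after a change. Line 2 takes one linear program, and Line 7 takes $|\mathcal U|$. This count also covers the case where the first two phases are skipped. ∎

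### D. Proof of Theorem 5

(a) If $\ell\ge\ell_0$, apply Theorem 4(b). Otherwise put $y=\log(nL)$ and $A=\log\frac{64}{\alpha^2\Delta\chi}$. Then $y^2<6y+6A$, so $y\le6+\sqrt{6A}$. Theorem 4(a) gives $\mathrm{Reg}(T)=O(e^y/\Delta)=O(e^{\sqrt{6A}}/\Delta)$.

(b) If $\ell\ge\ell_0$, apply Theorem 4(b). By Lemma 3, $\alpha C^*L\le nL^{17/18}/\Delta$. Also $\ell/\alpha^8=O(L^{17/18})$ and $\log(1/\alpha)\ge\frac1{18}\log L$.

If $\ell<\ell_0$, then $\sqrt L\le6\log\frac n{\Delta\chi}+O(\log L)$. Hence $L=O(1+\log^2\frac n{\Delta\chi})$, and Theorem 4(a) applies.

The number of linear programs follows from Theorem 4(c), since $\alpha\to0$. ∎

### E. Proof of Theorem 6

Let $N$ be the vector of final pull counts, and let $N^\circ$ omit the last pull. Then $\sigma:=N^\circ/T\in\mathcal D$. Also $\mathrm{Reg}(T)=T\mu^*-\mathbb E[\mu\cdot N]$, so $T\,\mathbb E\Delta_\sigma\le\mathrm{Reg}(T)+1$.

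We use two standard facts [12, Lemma 15.1 and Theorem 14.2]. The laws $\mathbb P,\mathbb P'$ of the history under two instances satisfy $\mathrm{KL}(\mathbb P,\mathbb P')=\sum_x\mathbb E[N_x]\,\mathrm{KL}(F_x,F'_x)$. For any event $W$, we have $\mathbb P(W)+\mathbb P'(W^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$.

**Part (a)** follows the change-of-measure argument of [7]. Fix a confusing $z$ and $\zeta>0$. Where $z_x>0$, choose $F'_x$ with mean at least $\mu_x+z_x$ and $\mathrm{KL}(F_x,F'_x)\le(1+\zeta)f_x(z_x)$. Elsewhere let $F'_x=F_x$.

The new optimal value exceeds $\mu^*$, while every old optimal point still has value $\mu^*$. Write $\Delta'_s$ for the new gaps. By compactness, $\Delta_s+\Delta'_s\ge2\kappa$ on $\mathcal D$ for some $\kappa>0$.

Let $W=\{\Delta_\sigma\ge\kappa\}$. Markov's inequality and consistency give $\mathbb P(W)+\mathbb P'(W^c)\le T^{-1+o(1)}$. Put $\eta^T=\mathbb E[N^\circ]/L$. Since $\zeta$ is arbitrary, the two facts give
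$$\liminf_T\sum_x\eta_x^Tf_x(z_x)\ge1\quad\text{for every confusing }z.$$

The vector $\eta^T$ is the pull vector of an allocation with cost at most $(\mathrm{Reg}(T)+1)/L$. Suppose the lower limit in (a) is finite, and take a subsequence attaining it. For $x\notin S$, $\eta_x^T$ is at most the cost divided by $\Delta$. So along a further subsequence these coordinates converge, and their limits $\eta_x$ satisfy every constraint of (2).

For any $\zeta>0$, eventually $(1+\zeta)\eta_x^T\ge\eta_x$ for all $x\notin S$. The scaled allocation is then feasible, so $C^*\le(1+\zeta)\liminf_T\mathrm{Reg}(T)/L$. Let $\zeta\to0$.

**Part (b), Step 1** constructs the instances. Group the arms into $p=n/2$ pairs. Identify a word in $\{0,1\}^p$ with a set containing one arm from each pair. Let $\mathcal C$ be a maximal family of words at pairwise Hamming distance at least $p/4$ that contains two complementary words. By maximality and Hoeffding's inequality, $|\mathcal C|\ge e^{p/8}$ (the Gilbert–Varshamov argument).

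Let $\mathcal D$ be the convex hull of the vectors $\mathbf 1_{A'}/p$ with $A'\subseteq A$ for some $A\in\mathcal C$. This is a full-dimensional, down-closed polytope inside $\{s\ge0:\|s\|_1\le1\}$. It is therefore described by knapsack constraints with nonnegative costs and $b>0$, together with the time constraint. We scale the constraints so that costs lie in $[0,1]$.

In instance $A\in\mathcal C$, the arms of $A$ have mean $\frac12$ and the others have mean $\frac12-\delta$. Other words have gaps in $[\delta/4,\delta]$, and sets with fewer than $p$ arms have gaps at least $1/n\ge\delta$. So $\delta/4\le\Delta\le\delta$ and $\chi=1/p$.

Put weight $8/\delta^2$ on each of the two complementary words. Their gaps sum to $\delta$, so the cost is $8/\delta$. Also $\eta\ge8v/\delta^2$ for every $v\in\mathcal B$. A confusing $z$ has $z\cdot v>\delta/4$ for some such $v$, and (1) gives
$$\sum_x\eta_xf_x(z_x)\ge16(z\cdot v)^2/\delta^2\ge1.$$
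Hence $C^*\le8/\delta$.

**Step 2** is a Fano-type argument. Let $R$ be the largest regret over these instances, and write $N(A)=\sum_{x\in A}N_x$. There are at most $T$ pulls, so
$$R\ge\delta\,\mathbb E_A[T-N(A)]\ge\delta\,\mathbb E_A[N(A^c)].$$

Let $W_A=\{N^\circ(A)>7T/8\}$. Each $N_x^\circ$ is at most $T/p$, and distinct words share at most $3p/4$ arms. So $N^\circ(A)+N^\circ(A')\le7T/4$ for distinct $A,A'\in\mathcal C$, and the events $W_A$ are disjoint.

Outside $W_A$ we have $T-N(A)\ge T/8-1\ge T/16$. Therefore $\mathbb P_A(W_A^c)\le16R/(\delta T)$. If $R\ge\delta T/32$, we are done, because $T\ge n/\delta^2$. Otherwise $\mathbb P_A(W_A)\ge1/2$ for all $A$.

Let $\mathbb P_0$ be the law of the history when all means are $\frac12$. By disjointness, some $A$ has $\mathbb P_0(W_A)\le e^{-p/8}$. Using $\mathrm{kl}(\frac12-\delta,\frac12)\le4\delta^2$ and data processing,
$$4\delta R\ge\mathrm{KL}(\mathbb P_A,\mathbb P_0)\ge\mathbb P_A(W_A)\log\frac1{\mathbb P_0(W_A)}-\log2\ge\frac n{32}-\log2\ge\frac n{64}.$$
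Thus $R\ge n/(256\,\delta)$. ∎
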